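# Sharp sup-norm bounds for stepping-stone functions and coefficient regularization algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which kernel methods turn bounded outputs into bounded functions, whatever the input distribution. For a spectral filter, the best bound that any nondegenerate Mercer kernel can give is the total variation of an inverse Laplace transform. For the stepping-stone function of order $u$ of Nie and Wang, this bound is finite exactly when $u<2$. For $\ell^p$ coefficient regularization, suitable kernels make the projection operator redundant when $p=1$, and no nondegenerate kernel gives any bound when $1<p\le2$. We also prove divergence for generic distributions, and find the sharp order of growth for admissible kernels.

*Keywords:* Least squares regression; Coefficient regularization; Stepping-stone function; Lebesgue constant

## 1. Introduction

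Let $X$ be a compact metric space and $\rho$ a distribution on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. Let $K$ be a Mercer kernel on $X$, and write $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and $1\le p\le2$, coefficient regularization returns $f_{\mathbf z,\lambda}=\sum_ic_iK_{x_i}$, where $c$ minimizes

$$\frac1m\sum_{i=1}^m\Big(\sum_{j=1}^mc_jK(x_j,x_i)-y_i\Big)^2+\lambda m^{p-1}\sum_{i=1}^m|c_i|^p.\tag{1}$$

Nie and Wang [9] estimate the error of $f_{\mathbf z,\lambda}$ after projection onto $[-M,M]$. Their tool is the stepping-stone function $\frac1m\sum_ig_s(x_i)K_{x_i}$, where $g_s=(L_K^u+\mu I)^{-1}L_K^{u-1}f_\rho$, the operator is $L_Kf=\int f(t)K_t\,d\rho_X(t)$, and the order $u>0$ is free. The mean of this function is

$$L_Kg_s=F_u(L_K/\gamma)f_\rho,\qquad F_u(t)=\frac{t^u}{1+t^u},\quad\gamma=\mu^{1/u}.$$

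The proof of their Lemma 8 uses the inequality

$$\|F_u(L_K/\gamma)f_\rho\|_\infty\le M,\tag{2}$$

of which the spectral theorem gives only the $L^2$ version. For which $u$ can a kernel be chosen so that (2) holds for all distributions, at least up to a constant? And for which $p$ does $f_{\mathbf z,\lambda}$ obey such a bound without projection? We answer both questions.

Work on (1), such as [11,13], concerns mainly the $L^2$ error. Uniform bounds for kernel ridge regression are known under source and embedding conditions [3]. For $u=1$, Maran and Szepesvári [8] bound the operator norm in (2) logarithmically under conditions on the eigenfunctions, and construct particular kernels for which it is large. Song, Zhang and Hickernell [12] exhibit kernels whose interpolation operators are all sup-norm contractions. The closest result we know is that of Hebisch, Mauceri and Meda [4], who identify the uniform $L^1$ multipliers of one operator, the Ornstein–Uhlenbeck operator, with Laplace transforms of measures. We show that the same obstruction is present in every nondegenerate Mercer kernel, even on an interval, and that it extends to the nonlinear algorithm (1).

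## 2. Main result

For a finite set $S\subset X$, let $K[S]$ be the Gram matrix and $K_S(x)=(K(t,x))_{t\in S}$. Call $S$ *regular* if $K[S]$ is invertible. In that case put $\ell_S(x)=K[S]^{-1}K_S(x)$, so that $I_Sy=\ell_S(\cdot)^Ty$ interpolates $y$ on $S$. Let $\mathcal L(K)=\sup_{S,x}\|\ell_S(x)\|_1$.

**Definition 1.** $K$ is *nondegenerate* if there is an uncountable set $X_0\subset X$ such that $K_x,K_t$ are linearly independent for all distinct $x,t\in X_0$. It is *admissible* if every finite subset of $\{x:K_x\ne0\}$ is regular and $\mathcal L(K)\le1$.

Every strictly positive definite kernel on an uncountable space is nondegenerate. Admissibility is adapted from [12], where it is verified for $e^{-|x-t|}$ on the line. The kernel $\min\{x,t\}$ on $[0,1]$ is also admissible, since its interpolant is the broken line through the origin and the data, continued as a constant.

**Definition 2.** A *filter* is a continuous function $F:[0,\infty]\to\mathbb R$ with $F(0)=0$ and $F(\infty)=1$. Put

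$$\Lambda_\gamma(K,F)=\sup_{\rho_X}\|F(L_K/\gamma)\|_{L^\infty_{\rho_X}\to L^\infty_{\rho_X}},\qquad\Lambda(K,F)=\sup_{\gamma>0}\Lambda_\gamma(K,F).$$

For any function $F$ on $(0,\infty)$, let $\|F\|_*$ be the total variation of the finite signed measure $\sigma$ satisfying

$$F(1/a)=\int_{[0,\infty)}e^{-at}\,d\sigma(t),\qquad a>0,$$

with $\|F\|_*=\infty$ if there is no such measure.

**Theorem 1.** *Let $K$ be nondegenerate. For every filter $F$,*

$$\Lambda(K,F)\ge\|F\|_*,$$

*with equality if $K$ is admissible. The number $\|F_u\|_*$ is the total variation on $[0,\infty)$ of the Mittag-Leffler function $e_u(t)=\sum_{k\ge0}(-t^u)^k/\Gamma(uk+1)$. It equals $1$ for $u\le1$, lies in $(1,\infty)$ for $1<u<2$, and is infinite for $u\ge2$.*

*If $K$ is also strictly positive definite, then (2) holds for all $\rho$ and $\gamma$ if and only if $u\le1$ and $K$ is admissible.*

Let $\Delta_p(K)$ be the least constant such that $\|f_{\mathbf z,\lambda}\|_\infty\le\Delta_p(K)\max_i|y_i|$ for all samples, all $\lambda>0$ and all minimizers of (1).

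**Theorem 2.** *If $K$ is admissible, then $\Delta_1(K)\le1$. If $K$ is nondegenerate, then $\Delta_p(K)=\infty$ for $1<p\le2$.*

The failure already occurs for a single, typical distribution. Give the set $\mathcal P(X)$ of Borel probability measures the weak topology. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

**Theorem 3.** *Let $X$ be uncountable and $K$ strictly positive definite.*

*(a) Let $F$ be a filter and $\gamma_m\to0$. For a residual set of marginals,*

$$\limsup_{m\to\infty}\|F(L_K/\gamma_m)\|_{L^\infty_{\rho_X}\to L^\infty_{\rho_X}}\ge\|F\|_*.$$

*(b) Let $1<p\le2$, $\lambda_m\to0$ and $m^p\lambda_m\to\infty$. For a residual set of pairs $(\rho_X,f_\rho)\in\mathcal P(X)\times C(X)$, an i.i.d. sample with noise-free outputs $y_i=f_\rho(x_i)$ satisfies*

$$\limsup_{m\to\infty}\|f_{\mathbf z,\lambda_m}\|_\infty=\infty\quad\text{almost surely}.$$

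To describe the growth for $u\ge2$, put

$$R_\phi(\gamma)=\begin{cases}\sqrt{\log(1/\gamma)},&\phi=\pi/2,\\ \gamma^{-(1-\sin\phi)/2},&0<\phi<\pi/2.\end{cases}$$

**Theorem 4.** *Let $u\ge2$. There are $c_u,C_u>0$ such that, for all sufficiently small $\gamma$,*

$$\Lambda_\gamma(K,F_u)\le C_uR_{\pi/u}(\gamma)$$

*for every admissible kernel with $\kappa\le1$, while $\Lambda_\gamma(K,F_u)\ge c_uR_{\pi/u}(\gamma)$ for $K(x,t)=\min\{x,t\}$ on $[0,1]$.*

**Remark 1.** Under the condition $f_\rho\in L_K^r(L^2_{\rho_X})$, Lemma 3 of [9] requires $u>r$. Thus for $r\ge1$ no nondegenerate kernel makes (2) valid for all distributions. We do not claim that the learning rate of [9] is false. For $r\ge1/2$, the constant $M$ in (2) can be replaced by $\kappa\|f_\rho\|_K$.

**Remark 2.** Gradient flow has the filter $F(t)=1-e^{-t}$. Laplace transforms of finite measures are continuous on the closed right half-plane, whereas $e^{-1/a}$ has no limit as $a\to0$ along the imaginary axis. So gradient flow has $\Lambda(K,F)=\infty$ for every nondegenerate kernel. Ridge regression has $\Lambda(K,F_1)=1$ for the admissible ones.

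## 3. Kernel decomposition

For a finite positive measure $\omega$, write $L_\omega f=\int f(t)K_t\,d\omega(t)$, and let $N(F,\omega)$ be the norm of $F(L_\omega)$ on $L^\infty_\omega$. Note that $L_K/\gamma=L_{\rho_X/\gamma}$.

**Lemma 1.** *For continuous $F$, the map $\omega\mapsto N(F,\omega)$ is weakly lower semicontinuous. Hence finitely supported marginals suffice in Definition 2.*

**Proof.** By density in $L^2_\omega$, the norm is the supremum of $\int gF(L_\omega)f\,d\omega$ over $f,g\in C(X)$ with $\|f\|_\infty\le1$ and $\int|g|\,d\omega<1$. The last condition is open in $\omega$. For polynomial $F$, the pairing is a combination of integrals of continuous functions against powers of $\omega$, so it is continuous in $\omega$. Since $\|L_\omega\|\le\kappa^2\omega(X)$ on $L^2_\omega$, polynomial approximation gives the general case. □

If $\omega$ has weights $w_j>0$ on a finite set $E$ and $W=\operatorname{diag}(w_j)$, then $N(F,\omega)=\|F(K[E]W)\|_\infty$, the largest absolute row sum.

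For $p>1$, let $f_{K,w,y}=\sum_jc_jK_{x_j}$, where $c$ is the unique minimizer of

$$\frac12\sum_jw_j\big((K[E]c)_j-y_j\big)^2+\frac1p\sum_jw_j^{1-p}|c_j|^p.\tag{3}$$

Suppose a sample contains $x_j$ exactly $m_j$ times, with mean output $y_j$. By strict convexity, the coefficients in (1) agree at equal inputs. Therefore

$$f_{\mathbf z,\lambda}=f_{K,w,y},\qquad w_j=\frac{m_j}{m\gamma},\quad\gamma=(p\lambda/2)^{1/p}.\tag{4}$$

Such weights are dense, and the minimizer is continuous in $w$. So $\Delta_p(K)$ is the supremum of $\|f_{K,w,y}\|_\infty/\|y\|_\infty$. Points with $K_x=0$ affect neither $f_{K,w,y}$ nor $\|F(K[E]W)\|_\infty$ when $F(0)=0$, and we discard them freely.

For regular $S$, we split off the interpolation part of $K$ and obtain the Mercer kernel

$$K^S(x,t)=K(x,t)-K_S(x)^TK[S]^{-1}K_S(t).$$

We write $K^b$ when $S=\{b\}$. Large weights on $S$ replace $K$ by $K^S$.

**Lemma 2.** *Let $S$ be regular and $E$ a finite set disjoint from $S$. Let weights $w^{(k)}$ tend to infinity on $S$ and to $w>0$ on $E$. Then:*

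*(a) for every filter, the $E\times E$ block of $F(K[S\cup E]W_k)$ tends to $F(K^S[E]W)$;*

*(b) for $p>1$ and fixed outputs $y$, $f_{K,w^{(k)},y}\to I_Sy+f_{K^S,w,y-I_Sy}$ uniformly.*

**Proof.** (a) Put $B_k=W_k^{1/2}K[S\cup E]W_k^{1/2}$. Block inversion gives

$$(I+B_k)^{-1}=W_k^{-1/2}\big(K[S\cup E]+W_k^{-1}\big)^{-1}W_k^{-1/2}\longrightarrow0\oplus\big(I+W^{1/2}K^S[E]W^{1/2}\big)^{-1}.$$

These matrices are symmetric, and $F(t)$ is a continuous function of $1/(1+t)\in[0,1]$. So the $E$ block of $F(B_k)$ tends to $F(W^{1/2}K^S[E]W^{1/2})$. Conjugating this block by the square roots of the weights proves (a).

(b) Parametrize the candidates as $I_Sv+\sum_{j\in E}c_jK^S_{x_j}$, where $v$ is the vector of values on $S$. The terms of (3) indexed by $S$ are nonnegative, and tend to zero when $v=y|_S$ and $c_E$ is fixed. The other terms converge locally uniformly in $(v,c_E)$. At $v=y|_S$, their limit is the objective for $(K^S,w,y-I_Sy)$.

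Hence the upper limit of the minima is at most the minimum of that objective. It follows that the minimizers have $c_E$ bounded and $v\to y|_S$, and that each limit point of $c_E$ is the unique minimizer of that objective. □

For a filter $F$ and a standard normal variable $Z$, set $F^\eta(t)=\mathbb EF(te^{\eta Z})$. This is a filter, holomorphic on $\mathbb C\setminus(-\infty,0]$, and $F^\eta\to F$ pointwise as $\eta\to0$. By scale invariance,

$$\Lambda(K,F^\eta)\le\Lambda(K,F).\tag{5}$$

**Lemma 3.** *We have $\mathcal L(K)\le\Delta_p(K)$ for $p>1$, and $\mathcal L(K)\le\Lambda(K,F)$ for every filter.*

**Proof.** The first claim is Lemma 2(b) with $E$ empty. For the second, (5) lets us assume that $F$ is holomorphic near $(0,\infty)$. Put weight $\tau$ on each point of a regular set $S$ and weight $\varepsilon$ at $x\notin S$. As $\varepsilon\to0$, the matrix of $L_\omega$ tends to

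$$B=\tau\begin{pmatrix}K[S]&0\\K_S(x)^T&0\end{pmatrix}.$$

Zero is a simple eigenvalue of $B$. The corresponding spectral projections therefore converge, and their contribution to $F(L_\omega)$ tends to zero. The remaining part converges by Cauchy's formula. So $\|F(B)\|_\infty\le\Lambda(K,F)$.

The last row of $F(B)$ is $(\ell_S(x)^TF(\tau K[S]),0)$, and $F(\tau K[S])\to I$ as $\tau\to\infty$. This bounds $\|\ell_S(x)\|_1$. It also gives $\Lambda(K,F)\ge1$, which covers $x\in S$. □

The next proposition is the source of our universal lower bounds. It finds a discrete integration operator inside the kernel. Let $U$ be the $n\times n$ matrix with ones just above the diagonal and zeros elsewhere.

**Proposition 1.** *Let $K$ be nondegenerate with $\mathcal L(K)<\infty$. There are $b\in X$ with $K_b\neq0$ and $\theta\in(0,2)$ such that, for every $n$,*

$$\Theta_n=I+\theta(U+U^2+\dots+U^{n-1})$$

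*is a limit of matrices $K^b[E]W$ with $b\notin E$.*

**Proof.** Keeping only the condensation points of $X_0$, we may assume that it has no isolated points. For a regular pair $\{t,b\}$, the entry of $\ell_{\{t,b\}}(x)$ belonging to $t$ is

$$\vartheta(x;t,b)=K^b(x,t)/K^b(t,t).$$

It is continuous and bounded by $\mathcal L(K)$. One of the equations defining $\ell_{\{t,b\}}(x)$ is

$$\vartheta(x;t,b)K(t,b)+\vartheta(x;b,t)K(b,b)=K(x,b).$$

By boundedness, as $t\to b$ within $X_0$,

$$\vartheta(x;t,b)+\vartheta(x;b,t)\longrightarrow K(x,b)/K(b,b).\tag{6}$$

Fix $x_0=b_0\in X_0$ and a closed ball $D_0$ about it on which $K(x_0,b)>K(b,b)/2>0$. Suppose a closed ball $D_{j-1}\subset D_0$ with centre $b_{j-1}\in X_0$ is given. Choose another point $t\in X_0$ in its interior for which the sum in (6), at $x=x_0$ and $b=b_{j-1}$, exceeds $1/2$. Name the two points $x_j$ and $b_j$ in an order for which $\vartheta(x_0;x_j,b_j)>1/4$. Then choose a closed ball $D_j\subset D_{j-1}\setminus\{x_j\}$ about $b_j$, of radius at most $1/j$, such that $\{x_j,b\}$ is regular and $\vartheta(x_0;x_j,b)>1/4$ for all $b\in D_j$.

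Let $b$ be the common point of these balls. The points $x_j$, $j\ge1$, are distinct and tend to $b$. The bounded array $\vartheta_{ij}=\vartheta(x_i;x_j,b)$ satisfies

$$\vartheta_{jj}=1,\qquad\vartheta_{0j}>1/4,\qquad\lim_{i\to\infty}\vartheta_{ij}=0.$$

Pass to a diagonal subsequence for which every $\theta_i=\lim_j\vartheta_{ij}$ exists, and $\theta=\lim_i\theta_i$ exists too.

Take $E=\{x_{i_1},\dots,x_{i_n}\}$ with weights $1/K^b(x_{i_l},x_{i_l})$. Then $K^b[E]W=(\vartheta_{i_ki_l})_{k,l}$. This is arbitrarily close to $\Theta_n$ when $i_1$ is large and each later index is sufficiently large given the earlier ones.

It remains to locate $\theta$. Since $\Theta_n$ is invertible, $E\cup\{b\}$ is eventually regular. The $E$ part $d$ of $\ell_{E\cup\{b\}}(x_0)$ solves $d^TK^b[E]W=(\vartheta_{0i_l})_l$. In the limit this reads $d_l+\theta\sum_{k<l}d_k=\theta_0$, so $d_l=\theta_0(1-\theta)^{l-1}$. Thus

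$$\frac14\sum_{l=0}^{n-1}|1-\theta|^l\le\mathcal L(K)$$

for every $n$, which forces $0<\theta<2$. □

## 4. Lower bounds

**Proposition 2.** *If $K$ is nondegenerate, then $\|F\|_*\le\Lambda(K,F)$ for every filter.*

**Proof.** Assume $\Lambda=\Lambda(K,F)<\infty$. By weak-* compactness of measures, the condition $\|\cdot\|_*\le\Lambda$ is preserved under pointwise limits. By (5), we may therefore assume that $F$ is holomorphic near $(0,\infty)$.

Lemma 3 allows us to apply Proposition 1. Together with Lemma 2(a) and continuity of the holomorphic calculus, it gives $\|F(c\Theta_n)\|_\infty\le\Lambda$ for all $c>0$ and all $n$.

Now $\Theta_n=q(U)$ with $q(\zeta)=1+\theta\zeta/(1-\zeta)$. Hence $F(c\Theta_n)=\sum_{k<n}g_kU^k$, where the $g_k$ are the Taylor coefficients of $F(cq(\zeta))$ at zero. The first rows give $\sum_{k\ge0}|g_k|\le\Lambda$. Since $q>0$ on $[0,1)$, analytic continuation shows that the Taylor series represents $F(cq(\zeta))$ on this interval.

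The measure $\sum_kg_k\delta_{kc\theta}$ thus has total variation at most $\Lambda$ and Laplace transform

$$F\big(cq(e^{-ac\theta})\big)=F\Big(c+\frac{c\theta}{e^{ac\theta}-1}\Big).$$

As $c\to0$, this tends to $F(1/a)$. □

**Proposition 3.** *If $K$ is nondegenerate and $1<p\le2$, then $\Delta_p(K)=\infty$.*

**Proof.** Suppose $\Delta=\Delta_p(K)<\infty$. Let $p'=p/(p-1)$ and $J(t)=|t|^{p'-1}\operatorname{sgn}t$, applied to vectors entrywise. With $B=K[E]W$, the optimality condition for (3) is

$$c=WJ\big(B(y-K[E]c)\big).$$

So for any vector $r$, the vector $f=BJ(Br)$ consists of the fitted values for the outputs $y=r+f$. Therefore

$$\|f\|_\infty\le\Delta\|r+f\|_\infty,\qquad f=BJ(Br).\tag{7}$$

Lemma 2(b), with output zero at $b$, gives (7) for $B=K^b[E]W$ as well. By Lemma 3 and Proposition 1, it holds for $B=\frac{T}{n\theta}\Theta_n$ with any $T>0$.

After reversing the indices, $(Br)_i=\frac Tn\sum_{j<i}r_j+\frac T{n\theta}r_i$. Take $r_j=r(jT/n)$ for a bounded piecewise continuous function $r$ on $[0,T]$. The Riemann sums converge uniformly, and (7) becomes

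$$\sup|f|\le\Delta\sup|r+f|,\qquad h(t)=\int_0^tr,\quad f(t)=\int_0^tJ(h).$$

In terms of $y=r+f$, this bounds the solutions of the forced oscillator

$$h'=y-f,\qquad f'=J(h),\qquad h(0)=f(0)=0.$$

While $y$ is constant, $\frac12(f-y)^2+\frac1{p'}|h|^{p'}$ is conserved. Its positive level sets are closed curves without equilibria. So a solution starting at $(h,f)=(0,y-d)$ with $d\ne0$ reaches $(0,y+d)$ in finite time.

Use $y=1,-1,1,\dots$ on successive half-turns. Then $f$ takes the values $2,-4,6,\dots$ while $|y|=1$, a contradiction. □

For Theorem 4 we use the filters

$$P_\phi(t)=\operatorname{Re}\frac{t}{t-e^{-\mathrm i\phi}},\qquad0<\phi\le\pi/2.$$

**Proposition 4.** *For $K(x,t)=\min\{x,t\}$ and small $\gamma$, we have $\Lambda_\gamma(K,P_\phi)\ge c_\phi R_\phi(\gamma)$.*

**Proof.** For $0<w\le1$, let $\rho_X$ have density $\gamma wx^{-2}$ on $[\gamma,1]$, with its remaining mass at $0$. Put $\omega=\rho_X/\gamma$. Let $\xi=\sqrt{1/4-we^{\mathrm i\phi}}$ with $\operatorname{Re}\xi>0$, and let $\varrho=(\xi-\frac12)/(\xi+\frac12)$, so that $|\varrho|<1$. Define

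$$v(x)=A\big(x^{1/2+\xi}+\varrho\gamma^{2\xi}x^{1/2-\xi}\big),\qquad A=\frac{-e^{\mathrm i\phi}}{(\frac12+\xi)(1-\varrho^2\gamma^{2\xi})}.$$

Then $|A|\ge1/4$, and

$$x^2v''=-we^{\mathrm i\phi}v,\qquad v(\gamma)=\gamma v'(\gamma),\qquad v'(1)=-e^{\mathrm i\phi}.$$

On $[\gamma,1]$, the function $g=L_\omega v$ satisfies $x^2g''=-wv$, $g(\gamma)=\gamma g'(\gamma)$ and $g'(1)=0$. Hence $(L_\omega-e^{-\mathrm i\phi})v=x=K_1(x)$ there.

For bounded real $f$, it follows that the continuous function $P_\phi(L_\omega)f$ has the value $\int f\operatorname{Re}v\,d\omega$ at $1$, the integral being over $[\gamma,1]$. Therefore

$$N(P_\phi,\omega)\ge w\int_\gamma^1|\operatorname{Re}v(x)|\,x^{-2}dx.\tag{8}$$

*Case 1: $\phi<\pi/2$.* Take $w=\frac12\cos\phi$, so that $\xi=\frac12(\sin\phi-\mathrm i\cos\phi)$. Put $V(t)=t^{1/2+\xi}+\varrho t^{1/2-\xi}$. The interval $[\gamma,2\gamma]$ contributes to (8) at least

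$$w|A|\gamma^{-(1-\sin\phi)/2}\min_{\alpha}\int_1^2|\operatorname{Re}(e^{\mathrm i\alpha}V(t))|\,t^{-2}dt.$$

The minimum is positive, since otherwise $t^2V''/V=-we^{\mathrm i\phi}$ would be real.

*Case 2: $\phi=\pi/2$.* Take $T=\log(1/\gamma)$ and $w=T^{-1/2}$. Then $\epsilon=\xi-\frac12=-\mathrm iw+O(w^2)$. The first term of $v$ contributes

$$w\int_0^T|\operatorname{Re}(Ae^{-\epsilon t})|\,dt\ge c|A|\sqrt T.$$

Indeed, $|e^{-\epsilon t}|$ is bounded below on $[0,T]$, and its argument turns at constant speed through an angle of order $\sqrt T$. The second term of $v$ is $O(|A|\gamma)$, so it changes (8) by only $O(|A|w)$. □

## 5. Upper bounds

In this section $K$ is admissible, $E$ is regular and $Q=K[E]^{-1}$. The entries of $\ell_{E\setminus\{x_j\}}(x_j)$ are $-Q_{jk}/Q_{jj}$. Hence

$$d_j:=Q_{jj}-\sum_{k\ne j}|Q_{jk}|\ge0.$$

As in discrete potential theory [2], this gives a maximum principle for real vectors:

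$$|v_j|=\|v\|_\infty\quad\Longrightarrow\quad v_j(Qv)_j\ge0.\tag{9}$$

The first bound is the usual estimate of the Hille–Phillips calculus [5].

**Lemma 4.** *If $F$ is continuous and $F(0)=0$, then $N(F,\omega)\le\|F\|_*$ for every $\omega$.*

**Proof.** By Lemma 1, we may take $\omega$ finitely supported. Put $A=W^{-1}Q$. Diagonal dominance gives $\|I-\tau A\|_\infty\le1$ for small $\tau>0$. Hence $\|e^{-tA}\|_\infty\le1$ for $t\ge0$. Finally, $F(K[E]W)=\int e^{-tA}d\sigma(t)$. □

**Proposition 5.** *For $p=1$, every minimizer of (1) satisfies $\|f_{\mathbf z,\lambda}\|_\infty\le\max_i|y_i|$.*

**Proof.** Let $M=\max_i|y_i|$, and let $E$ consist of the distinct inputs with $K_x\ne0$. At $x_j\in E$, let $w_j$ be the empirical mass, $\bar y_j$ the mean output, $c_j$ the sum of the coefficients, and $f_j=f_{\mathbf z,\lambda}(x_j)$. We may assume that $S=\{x_j:c_j\ne0\}$ is nonempty.

By optimality, $h=K[E]W(\bar y-f)$ satisfies $\|h\|_\infty\le\lambda/2$, with $h_j=\frac\lambda2\operatorname{sgn}c_j$ on $S$. Applying (9) to $h$ gives

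$$f_j\operatorname{sgn}c_j\le\bar y_j\operatorname{sgn}c_j\le M\quad\text{on }S.$$

Since $f_{\mathbf z,\lambda}=I_S(f|_S)$ and $\mathcal L(K)\le1$, its sup-norm is attained at some $x_j\in S$. Now apply (9) to the set $S$ and the vector $f|_S$. Since $K[S]^{-1}f|_S=c|_S$, we get $f_jc_j\ge0$. Thus $|f_j|=f_j\operatorname{sgn}c_j\le M$. □

The next proof tests a resolvent equation against powers of its solution, as Liskevich and Perelmuter [6] do for $L^q$ analyticity; see also [1]. We truncate the power to avoid a logarithmic loss at the critical exponent.

**Proposition 6.** *If $\kappa\le1$ and $\gamma\le e^{-2}$, then $\Lambda_\gamma(K,P_\phi)\le C_\phi R_\phi(\gamma)$. Moreover,*

$$\Lambda_\gamma(K,P_{\pi/2})\le1+e\sqrt{\log(1/\gamma)}.$$

**Proof.** It suffices to consider weights with $\sum_jw_j\le1/\gamma$. For $B=K[E]W$,

$$B(B-e^{-\mathrm i\phi})^{-1}=-e^{\mathrm i\phi}(Q-e^{\mathrm i\phi}W)^{-1}W.$$

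By symmetry, row $l$ has absolute sum $\sum_jw_j|v_j|$, where $(Q-e^{\mathrm i\phi}W)v$ is the $l$-th unit vector. With $G=K[E]^{1/2}$, we have

$$(Q-e^{\mathrm i\phi}W)^{-1}=G(I-e^{\mathrm i\phi}GWG)^{-1}G.$$

Since $|1-e^{\mathrm i\phi}t|\ge\sin\phi$ for real $t$, this gives $|v_j|\le1/\sin\phi$.

Let $\Phi(z)=z\psi(|z|)$ be continuous on $\mathbb C$, with $\psi$ piecewise smooth on $(0,\infty)$ and

$$\operatorname{Re}\big(\psi(r)+\tfrac r2\psi'(r)\big)\ge\tfrac r2|\psi'(r)|.\tag{10}$$

This says that $\operatorname{Re}\partial_z\Phi\ge|\partial_{\bar z}\Phi|$. Integration along segments yields $\operatorname{Re}\big[(z-z')\overline{(\Phi(z)-\Phi(z'))}\big]\ge0$. Put $s_{jk}=-\operatorname{sgn}Q_{jk}$. Since $\Phi$ is odd,

$$\sum_j(Qv)_j\overline{\Phi(v_j)}=\sum_jd_jv_j\overline{\Phi(v_j)}+\sum_{j<k}|Q_{jk}|(v_j-s_{jk}v_k)\overline{\big(\Phi(v_j)-\Phi(s_{jk}v_k)\big)}.$$

The right side has nonnegative real part. Inserting the equation for $v$, we obtain

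$$\sum_jw_j|v_j|^2\operatorname{Re}\big(-e^{\mathrm i\phi}\overline{\psi(|v_j|)}\big)\le|\Phi(v_l)|.\tag{11}$$

*Case 1: $\phi<\pi/2$.* Let $\beta=2\sin\phi/(1+\sin\phi)<1$. For $\tau>0$, take

$$\psi(r)=-e^{\mathrm i\phi}\Big[\mathrm i\min\{1,(\tau/r)^\beta\}+(1-r/\tau)_+\sin\phi\Big].$$

For $r>\tau$, (10) is an equality. For $x=r/\tau<1$, it reads $1-(1-3x/2)\cos\phi\ge x/2$. This is linear in $x$ and holds at $x=0$ and $x=1$.

Also $|\Phi(z)|\le2\tau^\beta|z|^{1-\beta}$. So (11) with $\tau=2t$ gives

$$\sum_{|v_j|\le t}w_j|v_j|^2\le C_\phi t^\beta,\qquad t>0.$$

Summing over the dyadic ranges of $|v_j|$ above a level $t_0$, we get

$$\sum_jw_j|v_j|\le t_0/\gamma+C_\phi t_0^{\beta-1}.$$

Choose $t_0=\gamma^{(1+\sin\phi)/2}$. Both terms are then of order $R_\phi(\gamma)$.

*Case 2: $\phi=\pi/2$.* Let $T=\log(1/\gamma)$, $\beta=1-1/T$ and $\alpha=\arccos\frac\beta{2-\beta}$. The function $\psi(r)=e^{-\mathrm i\alpha}r^{-\beta}$ gives equality in (10), and

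$$\sin\alpha=\frac{2\sqrt{1-\beta}}{2-\beta}\ge T^{-1/2}.$$

Thus (11) gives $\sum_jw_j|v_j|^{1+1/T}\le\sqrt T$. Indices with $|v_j|\le\gamma$ contribute at most $1$ to $\sum_jw_j|v_j|$. The others have $|v_j|^{1/T}\ge1/e$ and contribute at most $e\sqrt T$. □

## 6. Total bounds

We first separate the poles of the stepping-stone filter.

**Lemma 5.** *For $u\ge1$,*

$$F_u=\frac2u\sum_\phi P_\phi+H,\qquad H(0)=0,\quad\|H\|_*<\infty,$$

*where $\phi$ runs over the odd multiples of $\pi/u$ in $(0,\pi/2]$.*

**Proof.** The function $F_u(1/a)=1/(1+a^u)$ has residue $-a_0/u$ at $a_0=e^{\pm\mathrm i\phi}$. So does the rational function $\frac2uP_\phi(1/a)$. Hence

$$G(a)=H(1/a)-H(\infty)/(1+a)$$

is holomorphic in a sector of half-angle greater than $\pi/2$. On closed subsectors it is $O(\min\{|a|,|a|^{-1}\})$.

Represent $G(a)$ by Cauchy's formula along two rays in the left half-plane. For $\zeta$ on these rays, $1/(a-\zeta)$ is the Laplace transform of $e^{\zeta t}dt$, whose total variation is $1/|\operatorname{Re}\zeta|$. Since $\int|G(\zeta)|\,|d\zeta|/|\zeta|<\infty$, the claim follows. □

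**Proof of Theorem 1.** Proposition 2 and Lemma 4 give the first assertion.

For $a>1$, termwise integration shows that $-de_u$ has Laplace transform $1/(1+a^u)$. By uniqueness and analytic continuation, $\|F_u\|_*$ is the total variation of $e_u$.

For $u\le1$, the function $1/(1+a^u)$ is completely monotone. By Bernstein's theorem [10], it is the transform of a positive measure, whose mass is $1$. For $u>1$ it is not convex near zero. So a representing measure, which has total mass $1$, cannot be positive, and $\|F_u\|_*>1$. For $1<u<2$ the sum in Lemma 5 is empty, so the norm is finite. For $u\ge2$, the pole at $e^{\mathrm i\pi/u}$ rules out a bounded holomorphic extension to the right half-plane, so the norm is infinite.

The last assertion follows from these facts and Lemma 3. □

**Proof of Theorem 2.** Combine Propositions 5 and 3. □

**Proof of Theorem 3.** Let $\nu\in\mathcal P(X)$ have finite support $S$. Such measures are dense. The kernel $K^S$ is strictly positive definite off $S$, so it is nondegenerate on every uncountable closed subset of $X$. For weights $w$ on a finite set $E\subset X\setminus S$ and large $m$, put

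$$\nu_m=\Big(1-\gamma_m\sum_jw_j\Big)\nu+\gamma_m\sum_jw_j\delta_{x_j}.\tag{12}$$

Then $\nu_m\to\nu$.

(a) Fix $C<\|F\|_*$ and $k\in\mathbb N$. By Lemma 1, the marginals with $N(F,\rho_X/\gamma_m)>C$ for some $m\ge k$ form an open set. Proposition 2 and Lemma 1 give $E,w$ with $\|F(K^S[E]W)\|_\infty>C$. By Lemma 2(a), the open set contains $\nu_m$ for large $m$, so it is dense. Intersect over $k$ and rational $C$.

(b) Let $\mathcal U_k$ be the set of pairs $(\rho_X,f_\rho)$ such that, for some $m$,

$$\Pr\{\|f_{\mathbf z,\lambda_m}\|_\infty>k\}>1-1/k.$$

The unique minimizer of (1) is continuous in the inputs and in $f_\rho$. By the portmanteau theorem, $\mathcal U_k$ is open.

To prove density, take $(\nu,f_0)$ and $\varepsilon>0$. We may assume that $S$ contains a condensation point of $X$. Choose a closed ball $X'$ about that point on which $|f_0-I_Sf_0|\le\varepsilon$.

Multiplying $y,c$ by $t>0$ and $w$ by $t^{1-2/p}$ multiplies (3) by a constant. Hence Proposition 3, applied to $K^S$ on $X'$, gives $E\subset X'\setminus S$, weights $w$ and outputs $y$ with

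$$\|y\|_\infty\le\varepsilon,\qquad\|f_{K^S,w,y}\|_\infty>k+\|I_Sf_0\|_\infty.$$

By Tietze's theorem, there is $f\in C(X)$ with $\|f-f_0\|_\infty\le2\varepsilon$, $f=f_0$ on $S$, and $f=I_Sf_0+y$ on $E$.

Draw $m$ inputs from (12), with $\gamma_m=(p\lambda_m/2)^{1/p}$. The weight (4) at $x_j\in E$ has mean $w_j$ and variance at most $w_j/(m\gamma_m)\to0$. The weights on $S$ tend to infinity in probability. By Lemma 2(b), $(\nu_m,f)\in\mathcal U_k$ for large $m$, which proves density.

On $\bigcap_k\mathcal U_k$ we have $\sup_m\|f_{\mathbf z,\lambda_m}\|_\infty=\infty$ almost surely. Each term is finite, so the upper limit is infinite too. □

**Proof of Theorem 4.** Use the decomposition in Lemma 5. By Lemma 4, the term $H$ contributes a bounded amount. By Proposition 6, every term with $\phi>\pi/u$ contributes $o(R_{\pi/u}(\gamma))$, uniformly in the marginal. Propositions 6 and 4 bound the remaining term $\frac2uP_{\pi/u}$ from above and below. □

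**Remark 3.** For $p=2$, the fitted values of (1) are $F_2(K[E]W)y$ with $\gamma=\sqrt\lambda$, and $F_2=P_{\pi/2}$. For an admissible kernel with $\kappa\le1$ and $\lambda\le e^{-4}$, every sample with $|y_i|\le M$ therefore satisfies

$$\|f_{\mathbf z,\lambda}\|_\infty\le M\Big(1+e\sqrt{\tfrac12\log(1/\lambda)}\Big).$$

By Proposition 4 and Lemma 1, this order is attained for $\min\{x,t\}$. The extremal marginals spread over many scales, like the geometric meshes that make cubic spline interpolation unbounded [7]. We have not determined the order of growth for $1<p<2$.
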